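# ENTROPY BOUNDS AND NEARLY SHARP MINIMAX RATES IN HIGH-DIMENSIONAL ADDITIVE HAZARDS MODEL WITH KNOWN DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities for the Lasso in the additive hazards model give a squared error of order $d_0\log p/n$, where $d_0$ of the $p$ coefficients are nonzero. We determine how far this rate can be improved. We assume bounded external covariates, possibly time-dependent, with covariance eigenvalues bounded away from zero and infinity, a probability of complete follow-up bounded below, and $p\ge\max(n,64d_0^2)$. When the law of the covariates and censoring time is known, the minimax risk for the least favorable law is

$$\min\Big\{1,\ \frac{d_0\log p}{n},\ \Big(\frac{\sqrt{d_0}\log p}{n}\Big)^{2/3}+\Big(\frac{d_0}{n}\Big)^{1/2}\Big\},$$

up to a factor of order $\log^{3/2}(ed_0)$. This holds for predicting survival when the mean hazard is bounded, and for estimating the coefficients when the hazard itself is bounded. The gain comes from nonnegativity of the hazard, through an entropy bound for sparse nonnegative functions that needs no independence or algebraic structure in the covariates. When the law is unknown, no estimator of the coefficients improves on $\min(1,d_0\log p/n)$ uniformly.

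*Key words and phrases:* High-dimensional covariates; metric entropy; minimax lower bound; nonnegativity; survival analysis.

## 1. Introduction

The additive hazards (AH) model describes the effect of risk factors on a censored event time through differences of hazards. Lin and Ying (1994) showed that its coefficients can be estimated from a linear equation, and the theory of the model has since developed in parallel with that of linear regression. For $p\gg n$, Gaïffas and Guilloux (2012) analyzed a data-driven Lasso, Lin and Lv (2013) treated concave penalties, and Hou, Bradic and Xu (2019) studied inference on a treatment effect.

Our starting point is Zhang et al. (2017), who proved oracle inequalities for the weighted Lasso with bounded time-dependent covariates. Their Theorems 2 and 3 give a squared $\ell_2$ error of order $d_0\log p/n$ once $d_0^2\log p/n$ is small. In linear regression this order is minimax whenever $\log(p/d_0)\asymp\log p$ (Ye and Zhang, 2010; Raskutti, Wainwright and Yu, 2011). A hazard, however, cannot be negative, so most sparse vectors do not define an AH model. The usual lower bounds therefore do not carry over.

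Constraints of this kind have been studied in special settings. For independent random signs, nonnegativity is simply an $\ell_1$ constraint. Raskutti, Wainwright and Yu (2012) showed that global boundedness improves the rate for sparse additive models with independent covariates, and Jiang, Raskutti and Willett (2015) treated physical constraints in Poisson inverse problems. For general dependent covariates, nonnegativity gives no dimension-free $\ell_1$ bound.

The closest mathematical results concern characters of a group. Sanyal (2019) proved that the frequencies of a Boolean function with $d_0$ Fourier coefficients span a space of dimension $O(\sqrt{d_0}\log d_0)$. His proof uses both the Boolean values and the group structure. For densities of bounded entropy, Chang's lemma generates all frequencies with coefficients above $\theta$ from $O(\theta^{-2})$ frequencies (Chang, 2002; Lee, 2017). At the relevant level $\theta\lesssim d_0^{-1/2}$ this gives no saving. Bloom (2016) obtained $O(\theta^{-1})$ generators, but only for a fraction of order $\theta$ of those frequencies.

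In this paper we first show that, in every bounded well-conditioned system of centered variables, the nonnegative $d_0$-sparse functions with mean one have $\epsilon$-entropy at most of order $\sqrt{d_0}\,\epsilon^{-1}\log p+d_0\epsilon^{-2}$, up to logarithms of $d_0/\epsilon$. Second, we deduce risk bounds for every known design of this kind, under the assumptions in the abstract. A factorial design matches them up to logarithms of $d_0$. Apart from these logarithms, the Lasso rate is optimal for the least favorable design exactly when $n\gtrsim d_0\log p\,\min(d_0,\log p)$. Third, we show that the gain in estimation disappears if the design is unknown, or if only the cumulative hazard is bounded.

Section 2 gives the model and the risks. Section 3 presents the entropy bound, and Section 4 the upper and lower risk bounds. Section 5 contains concluding remarks. The proofs are collected in the Appendix.

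## 2. AH model with a known design

Follow-up takes place on $[0,1]$. A subject has a jointly measurable covariate path $Z=\{Z(t)\}$ in $\mathbb R^p$, a censoring time $T^c$, and an event time $T$ with

$$P(T>t\mid Z,T^c)=\exp\Big\{-\int_0^t\alpha(s)ds\Big\},\qquad \alpha(t)=\lambda_0(t)+\beta_0'Z(t). \tag{2.1}$$

The covariates are external and are recorded on all of $[0,1]$. We observe $n$ independent copies of $(Z,Y,N)$, where $Y(t)=1\{T\wedge T^c\ge t\}$ and $N(t)=1\{T\le t\wedge T^c\}$. Let $\bar Z_n(t)$ be the average covariate in the risk set, taken as zero when that set is empty. The Lin–Ying loss is $L(\beta)=\beta'A\beta/2-a'\beta$, where

$$A=\frac1n\sum_{i=1}^n\int_0^1Y_i(Z_i-\bar Z_n)^{\otimes2}dt,\qquad a=\frac1n\sum_{i=1}^n\int_0^1(Z_i-\bar Z_n)dN_i .$$

We write $|v|_q$ for the $\ell_q$ norm and $|v|_0$ for the number of nonzero entries of $v$.

The *design* is the law $Q$ of $(Z,T^c)$. Fix $0<\rho\le1/2$ and $M\ge2$. Let $\mathcal Q$ be the set of designs satisfying the following conditions.

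- (C1) $|Z(t)|_\infty\le1$ and $EZ(t)=0$ for all $t$.
- (C2) The eigenvalues of $\Sigma=\int_0^1EZ(t)^{\otimes2}dt$ lie in $[\rho,1/\rho]$.
- (C3) $\pi(Z)=P(T^c\ge1\mid Z)\ge\rho$.

Centering is a normalization, since $\beta_0'EZ(t)$ can be moved into the baseline. It makes $\lambda_0(t)=E\alpha(t)$ the mean hazard. For an integer $d_0\ge1$, the parameter sets are

$$\Theta_+(Q)=\{(\lambda_0,\beta_0):|\beta_0|_0\le d_0,\ \alpha\ge0,\ \lambda_0\le M\},\qquad \Theta_b(Q)=\{(\lambda_0,\beta_0)\in\Theta_+(Q):\alpha\le M\},$$

where the inequalities hold $dt\times Q$ almost everywhere. On $\Theta_b(Q)$ we have $E\{Y(t)\mid Z\}\ge\rho e^{-M}$. Hence the population Hessian of Zhang et al. (2017) has smallest eigenvalue at least $\rho^2e^{-M}$, and these models lie within their setting.

Let $F_0(Z)=P(T>1\mid Z)$ be the survival probability, and let $\|\cdot\|$ be the $L_2(Q)$ norm. We study

$$\mathcal R_{\rm est}(Q)=\inf_{\hat\beta}\sup_{\Theta_b(Q)}E|\hat\beta-\beta_0|_2^2,\qquad \mathcal R_{\rm pred}(Q)=\inf_{\hat F}\sup_{\Theta_+(Q)}E\|\hat F-F_0\|^2 .$$

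The estimators may depend on $Q,d_0,\rho$ and $M$. The letters $c$ and $C$ denote positive constants depending at most on $\rho$ and $M$.

## 3. Non-asymptotic entropy bound

Let $X$ be any random vector in $[-1,1]^p$ with mean zero. Suppose that the eigenvalues of $EXX'$ lie in $[\rho,\Lambda]$, where $\Lambda\ge1$. Define

$$\mathcal B=\{\beta:|\beta|_0\le d_0,\ 1+\beta'X\ge0\text{ a.s.}\}.$$

For $\beta\in\mathcal B$ we have $E|\beta'X|\le2$, so $\rho|\beta|_1^2/d_0\le E(\beta'X)^2\le2|\beta|_1$. Thus

$$|\beta|_1\le R:=2d_0/\rho. \tag{3.1}$$

Let $H(\epsilon)$ be the logarithm of the least number of Euclidean balls of radius $\epsilon$ that cover $\mathcal B$.

**Theorem 1.** *For $0<\epsilon\le1$ and $\ell_\epsilon=\log(ed_0/\epsilon)$,*

$$H(\epsilon)\le C\Big\{\frac{\sqrt{d_0}}{\epsilon}\,\ell_\epsilon\log p+\frac{d_0}{\epsilon^2}\,\ell_\epsilon^3+d_0\log\Lambda\Big\},$$

*where $C$ depends only on $\rho$.*

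Naming an index usually costs $\log p$. The proof pays this price for only about $\sqrt{d_0}\,\ell_\epsilon/\epsilon$ indices. The other important indices are identified through correlations with products of variables already named. We now make this precise.

Fix $0<\theta\le1$ and put

$$B=4R/\theta,\qquad \nu_0=2\lceil\log_2B\rceil,\qquad \eta_\nu=B^{-\nu-2},\qquad h=\lceil144/(\rho\theta)\rceil .$$

A set $U\subseteq\{1,\dots,p\}$ *$\nu$-predicts* the index $j$ if

$$|E(X_jX_{j_1}\cdots X_{j_r})|>\eta_\nu\quad\text{for some }r\le\nu\text{ and }j_1,\dots,j_r\in U,$$

with repetitions allowed. This relation does not involve $\beta$.

If $|g|\le1$ and $v=E(gX)$, then $|v|_2^2=E(g\,v'X)\le\Lambda^{1/2}|v|_2$, so $|v|_2^2\le\Lambda$. A set of at most $d_0$ indices gives at most $(d_0+1)^\nu\le B^\nu$ products. Therefore

$$\text{a set of at most }d_0\text{ indices }\nu\text{-predicts at most }\Lambda B^{3\nu+4}\text{ indices.} \tag{3.2}$$

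Now fix $\beta\in\mathcal B$ with support $S$. For $U\subseteq S$, let $\Gamma_\nu(U)$ consist of $U$ and the elements of $S$ that $U$ $\nu$-predicts. We use four notions.

* The *closure* $\operatorname{cl}(U)$ is the smallest $W\supseteq U$ with $\Gamma_{\nu_0}(W)=W$.
* The *blocks* of $U$ are the equivalence classes of $S\setminus\operatorname{cl}(U)$, where $j$ and $l$ are equivalent if $\operatorname{cl}(U\cup\{j\})=\operatorname{cl}(U\cup\{l\})$. A block $G$ has weight $w(G)=|\beta_G|_1$, and it is *dense* if $|\beta_G|_2^2\ge\theta w(G)$.
* A set $G$ is *$\nu$-reached* from $U$ if, with $W=\operatorname{cl}(U)$, it meets $\Gamma_\nu(W)$ or meets $\Gamma_\nu(W\cup\{l\})$ for some $l\in\Gamma_\nu(W)$.
* A set $U'\supseteq U$ *$\nu$-resolves* a block $G$ of $U$ if $G$ is $\nu$-reached from $U'$, or if $G$ lies in a block $G'$ of $U'$ with $w(G')\ge2w(G)$.

These notions depend on $U$ and $U'$ only through their closures. If $U\subseteq U'$, each block of $U$ lies inside $\operatorname{cl}(U')$ or inside one block of $U'$. Consequently, being reached and being resolved are preserved when $U'$ grows. Also, each block of $U'$ is a union of blocks of $U$, so a dense block of $U'$ contains a dense block of $U$.

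The first lemma bounds the negative part of a truncated Riesz product.

**Lemma 1.** *Let $x\in[-1,1]^m$, $0\le u\le1$, and let $\nu\ge1$ be an integer. With $y=\max\{|\sum_ix_i|,\sqrt{m\nu}\}$,*

$$\sum_{I\subseteq\{1,\dots,m\},\,|I|\le\nu}(-u)^{|I|}\prod_{i\in I}x_i\ \ge\ -2(9uy/\nu)^\nu .$$

The second lemma is the main step. It shows that nonnegativity forces a relation among any sufficiently large collection of dense blocks.

**Lemma 2.** *Let $\nu\ge\nu_0$ be even, $m\ge h$ and $m\nu\ge h^2$. Let $G_1,\dots,G_m$ be dense blocks of $U$, not necessarily distinct, and let $U_i=U\cup\bigcup_{k\ne i}G_k$. Then $U_i$ $\nu$-resolves $G_i$ for some $i$.*

Let $\Phi_\nu(U)$ be the sum of $1/w(G)$ over the dense blocks $G$ of $U$ that are not $\nu$-reached from $U$.

**Lemma 3.** *The function $\Phi_\nu(U)$ is nonincreasing in $U$. If $m$ and $\nu$ are as in Lemma 2, there is a collection of at most $2m$ dense blocks of $U$ such that $\Phi_\nu(U\cup V)\le\frac34\Phi_\nu(U)$ whenever $V$ consists of one element from each of them.*

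**Remark 1.** Several ingredients have precedents. Testing against a Riesz product is classical in the theory around Chang's lemma. Blocks play the role of the cosets that merge in Tsang et al. (2013) and Sanyal (2019). Propagation from a few sampled indices appears in work on locally correctable codes (Bhattacharyya, Gopi and Tal, 2017). Lemma 1 is a variant of inequalities of Gopalan and Yehudayoff (2020), and Lemma 3 uses a leave-one-out argument as in Gärtner and Welzl (2001).

## 4. Minimax rates and optimality of the Lasso rate

Put $\ell=\log(ed_0)$ and

$$\psi=\min\Big\{1,\ \frac{d_0\log p}{n},\ \Big(\frac{\sqrt{d_0}\log p}{n}\Big)^{2/3}+\Big(\frac{d_0}{n}\Big)^{1/2}\Big\}.$$

**Theorem 2.** *Let $n\ge2$ and $p\ge\max(n,d_0)$. For every $Q\in\mathcal Q$, both $\mathcal R_{\rm est}(Q)$ and $\mathcal R_{\rm pred}(Q)$ are at most*

$$C\min\Big\{1,\ \frac{d_0\log p}{n},\ \Big(\frac{\ell\sqrt{d_0}\log p}{n}\Big)^{2/3}+\Big(\frac{\ell^3d_0}{n}\Big)^{1/2}\Big\}\le C\ell^{3/2}\psi. \tag{4.1}$$

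For the lower bound we use a factorial design $Q^*$. Take $\lfloor\log_2p\rfloor$ independent uniform signs. Let $Z$ list all their nonconstant monomials, followed by enough further independent signs to give $p$ coordinates. The covariates are constant in time, and $T^c=1$. Then $\Sigma$ is the identity matrix and $Q^*\in\mathcal Q$.

**Theorem 3.** *If $p\ge64d_0^2$, then $\mathcal R_{\rm est}(Q^*)\ge c\psi$ and $\mathcal R_{\rm pred}(Q^*)\ge c\psi$. These bounds hold even if it is known that $\lambda_0=1$ and $1/2\le\alpha\le3/2$.*

Comparing the two theorems gives the range in which the Lasso rate is optimal and the threshold for consistency.

**Corollary 1.** *Let $n\ge2$ and $p\ge\max(n,64d_0^2)$. Let $\mathcal R$ be either $\sup_{Q\in\mathcal Q}\mathcal R_{\rm est}(Q)$ or $\sup_{Q\in\mathcal Q}\mathcal R_{\rm pred}(Q)$, and put $n^*=d_0\log p\,\min(d_0,\log p)$.*

*(i) If $n\ge n^*$, then $\mathcal R\asymp d_0\log p/n$. If $n\ell^3=o(n^*)$, then $\mathcal R=o(d_0\log p/n)$.*

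*(ii) We have $\mathcal R\to0$ if $\ell\sqrt{d_0}\log p+\ell^3d_0=o(n)$, and only if $\sqrt{d_0}\log p+d_0=o(n)$.*

For example, when $d_0\asymp\log p\asymp\sqrt n$, the Lasso rate does not tend to zero, whereas $\mathcal R$ is $n^{-1/6}$ up to logarithms.

**Remark 2.** The rate of Zhang et al. (2017) is thus optimal throughout the range $n\gtrsim d_0^2\log p$ covered by their Theorem 3. When $\log p\ge d_0$, its optimality for known designs ends at the edge of that range, up to logarithms of $d_0$.

Their Remark 2 gives the growth condition $p=\exp\{o(n/d_0^{1/q})\}$ for a small $\ell_q$ error, although their bound leads to the exponent $2/q$. Corollary 1(ii) shows that for $q=2$ the printed condition is nevertheless the correct threshold within a factor $\ell$, provided that the design is known and $\ell^3d_0=o(n)$.

The last theorem gives two limits to the improvement.

**Theorem 4.** *Let $p\ge64d_0^2$.*

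*(i) Every estimator that does not depend on $Q$ satisfies*

$$\sup_{Q\in\mathcal Q}\sup_{\Theta_b(Q)}E|\hat\beta-\beta_0|_2^2\ge c\min(1,d_0\log p/n).$$

*(ii) There is a design $Q\in\mathcal Q$ with time-dependent covariates for which the same lower bound holds with $Q$ known, when the supremum is over all models with $|\beta_0|_0\le d_0$, $\alpha\ge1$ and $\int_0^1\alpha\,dt\le2$.*

Part (i) covers the weighted and multistage Lasso with any data-driven weights and penalty level.

## 5. Concluding remarks

For known designs satisfying (C1)–(C3), nonnegativity lowers the coefficient of $\log p$ in the sample size needed for consistency from $d_0$ to about $\sqrt{d_0}$. Since Theorem 1 does not refer to survival data, it applies equally to sparse densities and Poisson intensities with bounded mean in such a system.

Three questions remain. First, the upper and lower bounds differ by at most $\log^{3/2}(ed_0)$, and we do not know whether this factor can be removed. Second, our estimators search over a net, and we make no claim of computational efficiency. Third, Theorem 1 depends only logarithmically on the largest eigenvalue, but it gives no gain when that eigenvalue is a power of $p$.

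## 6. Appendix

We prove Lemmas 1–3, Theorems 1–4 and Corollary 1, in that order.

**Proof of Lemma 1.** Write $P(z)=\prod_i(1-zx_i)=\sum_ke_k(-z)^k$. For complex $z$,

$$|P(z)|^2=\prod_i(1-2x_i\operatorname{Re}z+|z|^2x_i^2)\le\exp(2|z|y+|z|^2m).$$

Cauchy's estimate on $|z|=\nu/y$ gives $u^k|e_k|\le e^{3\nu/2}s^k$, where $s=uy/\nu$. If $s\le1/2$, then, since $P(u)\ge0$, the truncated sum is at least $-e^{3\nu/2}\sum_{k>\nu}s^k\ge-e^{3\nu/2}s^\nu$. If $s>1/2$, its absolute value is at most $e^{3\nu/2}\sum_{k\le\nu}s^k\le2e^{3\nu/2}(2s)^\nu$. The result follows from $2e^{3/2}<9$. □

**Proof of Lemma 2.** Suppose that no $G_i$ is resolved. Then the $G_i$ are distinct, so $m\le d_0$. Each $G_i$ is not $\nu$-reached from $U_i$, and lies in a block $G_i'$ of $U_i$ with $w(G_i')<2w(G_i)$. Put

$$\xi_i=\frac{\sum_{j\in G_i}\beta_jX_j}{w(G_i)},\qquad \xi_I=\prod_{i\in I}\xi_i,\qquad \gamma_i=w(G_i)E\xi_i^2\ge\rho\theta .$$

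The last inequality uses the lower eigenvalue bound and the density of $G_i$.

Each $\xi_i$ is a convex combination of the variables $\pm X_j$, $j\in G_i$. Hence, if the mean of a product exceeds a threshold in absolute value, every factor $\xi_i$ can be replaced by some $X_j$, $j\in G_i$, so that the threshold is still exceeded. This gives three facts.

(a) *If some index occurs exactly once among $i_1,\dots,i_r$, where $r\le\nu$, then $|E\xi_{i_1}\cdots\xi_{i_r}|\le\eta_\nu$.* Otherwise, with $i$ that index, $U_i$ would $\nu$-predict an element of $G_i$.

(b) *For each $l\in S$, at most one nonempty $I$ with $|I|\le\nu$ satisfies $|EX_l\xi_I|>\eta_\nu$.* Suppose that $I$ and $I'$ both do, with $i\in I'\setminus I$. The set $I$ shows that $l\in\Gamma_\nu(U_i)$. The set $I'$ shows that $G_i$ meets $\Gamma_\nu(U_i\cup\{l\})$. Thus $G_i$ would be reached from $U_i$.

(c) *If $l\in S$, $|I|\le\nu_0$ and $|EX_l\xi_I|>\eta_{\nu_0}$, then $l\in G_i'$ for every $i\in I$. If moreover $I=\{i\}$, then $l\in G_i$.* Indeed, some $j\in G_i$ satisfies both $l\in\operatorname{cl}(U_i\cup\{j\})$ and $j\in\operatorname{cl}(U_i\cup\{l\})$. Since $j\notin\operatorname{cl}(U_i)$, the two indices lie in the same block of $U_i$. When $I=\{i\}$, the argument also applies with $U$ in place of $U_i$.

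Set

$$f=1+\beta'X,\qquad u=\frac4{\sum_i\gamma_i}\le\frac4{m\rho\theta}\le\frac1{36},\qquad \Pi=\sum_{|I|\le\nu}(-u)^{|I|}\xi_I .$$

We derive incompatible upper and lower bounds for $E(f\Pi)$.

*Upper bound.* The sum defining $\Pi$ has at most $B^\nu$ terms, and $B^\nu\eta_\nu=B^{-2}$. The empty set contributes $Ef=1$. By (a), the constant term of $f$ contributes at most $B^{-2}$ over all nonempty $I$. It remains to treat the terms $(-u)^{|I|}\beta_lEX_l\xi_I$.

Since $\sum_{l\in G_i}\beta_lEX_l\xi_i=\gamma_i$, fact (c) shows that the terms with $|I|=1$ sum to at most

$$-u\sum_i\gamma_i+mR\eta_{\nu_0}\le-4+RB^{-2}.$$

Among the terms with $|I|\ge2$, those with $|EX_l\xi_I|\le\eta_\nu$ contribute at most $RB^{-2}$. By (b), at most one set $I_l$ is left for each $l$. If $|I_l|>\nu_0$ or $|EX_l\xi_{I_l}|\le\eta_{\nu_0}$, its term is at most $|\beta_l|\max(2^{-\nu_0},\eta_{\nu_0})\le|\beta_l|B^{-2}$. These terms also contribute at most $RB^{-2}$.

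For each remaining $l$, choose $i\in I_l$ with the largest $E\xi_i^2$. Then $l\in G_i'$ by (c). As $|I_l|\ge2$ and all factors are bounded by one, the Cauchy–Schwarz inequality gives $|EX_l\xi_{I_l}|\le E\xi_i^2$. These terms sum to at most

$$u^2\sum_iw(G_i')E\xi_i^2\le2u^2\sum_i\gamma_i=8u\le1 .$$

Altogether, using $B\ge4R$,

$$E(f\Pi)\le-2+4RB^{-2}<-1. \tag{6.1}$$

*Lower bound.* Let $y=\max\{|\sum_i\xi_i|,\sqrt{m\nu}\}$. If $\nu>m$, then $y=\sqrt{m\nu}$. If $\nu\le m$, expand $E(\sum_i\xi_i)^\nu$. A tuple in which no index occurs exactly once takes at most $\nu/2$ values. The number of such tuples is at most $\binom m{\nu/2}(\nu/2)^\nu\le(2m\nu)^{\nu/2}$. By (a), the other tuples contribute at most $m^\nu\eta_\nu\le1$. In both cases, since $\nu$ is even,

$$Ey^\nu\le(m\nu)^{\nu/2}+(2m\nu)^{\nu/2}+1\le(4m\nu)^{\nu/2}.$$

We have $0\le f\le1+R$ and $18u\sqrt{m/\nu}\le72/(\rho\theta\sqrt{m\nu})\le1/2$. Lemma 1 therefore gives

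$$E(f\Pi)\ge-2(1+R)\big(18u\sqrt{m/\nu}\big)^\nu\ge-4RB^{-2}>-1,$$

which contradicts (6.1). □

**Proof of Lemma 3.** Let $\mathcal G(U)$ be the set of blocks counted in $\Phi_\nu(U)$, and let $U'\supseteq U$. Each $G'\in\mathcal G(U')$ contains a dense block $G$ of $U$. This block is not reached from $U'$, so $G\in\mathcal G(U)$. The assignment $G'\mapsto G$ is injective. Moreover $w(G')\ge w(G)$, and $w(G')\ge2w(G)$ if $U'$ resolves $G$. Hence

$$\Phi_\nu(U')\le\Phi_\nu(U)-\frac12\sum_{G\in\mathcal G(U):\ U'\text{ resolves }G}\frac1{w(G)}. \tag{6.2}$$

This proves monotonicity.

If $\Phi_\nu(U)=0$, take the empty collection. Otherwise, draw $G_1,\dots,G_{2m}$ independently from $\mathcal G(U)$, with probabilities proportional to $1/w(G)$. At least $m$ of them are resolved by the union of $U$ and the other draws. Indeed, $m$ unresolved draws would contradict Lemma 2, because resolution is preserved under enlargement.

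By exchangeability, $U'=U\cup G_1\cup\dots\cup G_{2m-1}$ resolves $G_{2m}$ with probability at least $1/2$. For some realization of $U'$, the sum in (6.2) is therefore at least $\Phi_\nu(U)/2$. Finally, $\operatorname{cl}(U\cup V)=\operatorname{cl}(U')$ if $V$ consists of one element from each of the distinct blocks among $G_1,\dots,G_{2m-1}$. □

**Proof of Theorem 1.** Take $\theta=\epsilon/(2\sqrt{d_0})$, so that $\log B\le C\ell_\epsilon$ and $h\le C\sqrt{d_0}/\epsilon$. Let $\nu_k=2^k\nu_0$, and let $k^*$ be the least $k\ge0$ with $\nu_k\ge h$. Put $m_k=\max\{h,\lceil h^2/\nu_k\rceil\}$. Each pair $(m_k,\nu_k)$ satisfies the hypotheses of Lemma 2, and

$$k^*\le C\ell_\epsilon,\qquad m_{k^*}=h,\qquad m_k\nu_k\le2h^2\quad(k<k^*).$$

*Step 1: a set that carries most of $\beta$.* Fix $\beta\in\mathcal B$. A dense block has $\theta\le w(G)\le R$, since $w(G)^2\ge|\beta_G|_2^2$. So $\Phi_\nu$ is either zero or lies in $[1/R,d_0/\theta]$. It becomes zero after at most $J$ applications of Lemma 3, where $J\le C\ell_\epsilon$ does not depend on $\beta$.

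Start with the closed set $W=\varnothing$, and run stages $k=k^*,k^*-1,\dots,0$. In stage $k$, apply Lemma 3 with $(m_k,\nu_k)$ and replace $W$ by $\operatorname{cl}(W\cup V)$, repeating until $\Phi_{\nu_k}(W)=0$. Call the elements of the sets $V$ *seeds*. Stage $k$ uses at most $2m_kJ$ seeds.

In stage $k^*$, choose the seeds arbitrarily within their blocks. Throughout a stage $k<k^*$, monotonicity gives $\Phi_{\nu_{k+1}}(W)=0$. Every dense block is then $\nu_{k+1}$-reached from $W$, and we choose as its seed an element witnessing this.

At the end, every dense block is $\nu_0$-reached from $W$. But $\Gamma_{\nu_0}(W)=W$, so no block is $\nu_0$-reached. Thus no block is dense. Summing over the blocks gives

$$|\beta_{W^c}|_2^2\le\theta|\beta_{W^c}|_1\le\theta\sqrt{d_0}\,|\beta_{W^c}|_2,\qquad\text{so}\qquad|\beta_{W^c}|_2\le\epsilon/2. \tag{6.3}$$

*Step 2: counting the possible sets.* List the elements of $W$ in the order in which they enter, adding closure elements one at a time. The list has at most $d_0$ entries. Label each entry as a closure element or as a seed of a given stage. There are at most $(k^*+3)^{d_0}$ label sequences.

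Fix a label sequence that occurs. Given the preceding entries, (3.2) bounds the number of possibilities for the next entry, independently of $\beta$.

* A seed of stage $k^*$ has at most $p$ possibilities.
* A closure element has at most $\Lambda B^{3\nu_0+4}\le\Lambda B^{5\nu_0}$ possibilities.
* A seed of stage $k<k^*$ is $\nu_{k+1}$-predicted directly or through one predicted intermediate index. It has at most $2(\Lambda B^{3\nu_{k+1}+4})^2\le\Lambda^2B^{22\nu_k}$ possibilities.

As $\beta$ ranges over $\mathcal B$, the logarithm of the number of sets $W$ is therefore at most

$$d_0\log(k^*+3)+2hJ\log p+2d_0\log\Lambda+5d_0\nu_0\log B+44J\log B\sum_{k<k^*}m_k\nu_k .$$

This is at most $C(h\ell_\epsilon\log p+h^2\ell_\epsilon^3+d_0\ell_\epsilon^2+d_0\log\Lambda)$.

For each $W$, cover the Euclidean ball of radius $R$ in $\mathbb R^W$ by at most $(1+4R/\epsilon)^{d_0}$ balls of radius $\epsilon/2$. By (3.1) and (6.3), their centers form an $\epsilon$-cover of $\mathcal B$ of the required size. □

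**Proof of Theorem 2.** Apply Section 3 to $X=Z(t)$, with $t$ uniform on $[0,1]$ and independent of $Z$, and with $\Lambda=1/\rho$. On $\Theta_+(Q)$ we have $\beta_0/M\in\mathcal B$. So the set of coefficient vectors in either parameter set contains a $2M\epsilon$-net $\mathcal N$ of itself with $\log|\mathcal N|\le H(\epsilon)$. We first show that, for $0<\epsilon\le1$, both risks are at most

$$C\big[\epsilon^2+\{H(\epsilon)+\log(e/\epsilon)\}/n\big]. \tag{6.4}$$

We repeatedly use the fact that $E\max_{j\le k}V_j\le\log k$ whenever $Ee^{V_j}\le1$ for all $j$.

*Estimation.* Let $\hat\beta$ minimize $L$ over the net for $\Theta_b(Q)$. For $v\in\mathcal N-\beta_0$ we have $|v'Z(t)|\le2M$ almost everywhere, and

$$L(\beta_0+v)-L(\beta_0)=\tfrac12v'Av-v'\zeta,\qquad \zeta=\frac1n\sum_i\int_0^1(Z_i-\bar Z_n)(dN_i-Y_i\alpha_i\,dt).$$

The processes $g_i=\pm v'(Z_i-\bar Z_n)/(4M)$ are predictable when the covariate paths are included in the initial $\sigma$-field. The exponential supermartingale of the counting processes gives

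$$E\exp\Big\{\sum_i\int g_i\,dN_i-\sum_i\int(e^{g_i}-1)Y_i\alpha_i\,dt\Big\}\le1 .$$

Almost everywhere we have $|g_i|\le1$, hence $e^{g_i}-1-g_i\le g_i^2$, and also $\alpha_i\le M$. It follows that $E\exp\{n(\pm v'\zeta-v'Av/4)/(4M)\}\le1$. Thus $\Delta=\max_v(|v'\zeta|-v'Av/4)$ satisfies $E\Delta\le4M\log(2|\mathcal N|)/n$.

Write $\hat v=\hat\beta-\beta_0$, and take $v_*\in\mathcal N-\beta_0$ with $|v_*|_2\le2M\epsilon$. Comparing their losses gives $\hat v'A\hat v\le3v_*'Av_*+8\Delta$. Since $Ev_*'Av_*\le v_*'\Sigma v_*$,

$$E\hat v'A\hat v\le C\{\epsilon^2+\log(2|\mathcal N|)/n\}. \tag{6.5}$$

To pass to the Euclidean norm, pair the subjects. Then

$$n\,v'Av\ge\sum_{k\le n/2}V_k,\qquad V_k=\frac12\int_0^1Y_{2k-1}Y_{2k}(v'Z_{2k-1}-v'Z_{2k})^2dt .$$

The $V_k$ are independent and lie in $[0,8M^2]$. They satisfy $EV_k\ge r^2v'\Sigma v$, where $r=\rho e^{-M}$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we get $E\exp\{(EV_k/2-V_k)/(8M^2)\}\le1$. Hence

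$$E\max_v\big\{\tfrac12\lfloor n/2\rfloor r^2v'\Sigma v-n\,v'Av\big\}\le8M^2\log|\mathcal N| .$$

Together with (6.5) and (C2), this proves (6.4) for estimation.

*Prediction.* Put $\tilde Z=\int_0^1Z(t)dt$. Then $F_0=\exp(-s_0-\beta_0'\tilde Z)$, where $s_0=\int_0^1\lambda_0\,dt\in[0,M]$. Let $\mathcal F$ consist of the functions $\exp\{-(s+\beta'\tilde Z)_+\}$, with $s$ in an $\epsilon$-grid of $[0,M]$ and $\beta$ in the net for $\Theta_+(Q)$. The map $x\mapsto e^{-x_+}$ is 1-Lipschitz, and $E(v'\tilde Z)^2\le v'\Sigma v$. So some $F_*\in\mathcal F$ satisfies $\|F_*-F_0\|\le C\epsilon$.

The response $O=Y(1)/\pi(Z)$ lies in $[0,1/\rho]$ and has conditional mean $F_0(Z)$. Let $\hat F$ be its least-squares fit in $\mathcal F$. The excess loss $D_F=(O-F)^2-(O-F_0)^2$ satisfies

$$ED_F=\|F-F_0\|^2,\qquad |D_F|\le2|F-F_0|/\rho .$$

For $\kappa=\rho^2/8$ this gives $Ee^{-\kappa D_F}\le1-\kappa ED_F+\kappa^2ED_F^2\le e^{-\kappa ED_F/2}$. Writing $\bar D_F$ for the sample mean, we obtain

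$$E\max_{F\in\mathcal F}\{\|F-F_0\|^2/2-\bar D_F\}\le\log|\mathcal F|/(\kappa n).$$

Since $\bar D_{\hat F}\le\bar D_{F_*}$, (6.4) follows for prediction.

*Choice of $\epsilon$.* Both risks are at most $C$, because $0\le F_0\le1$ and because $|\beta_0|_2^2\le M^2/\rho$ on $\Theta_b(Q)$. The elementary bound $H(\epsilon)\le d_0\log p+d_0\log(1+2R/\epsilon)$, with $\epsilon=n^{-1/2}$, gives the second entry of (4.1).

If the third entry is the smallest, set $\epsilon^2$ equal to it. Comparing it with the second entry gives $\log p/n\ge\ell^2/d_0^2$, and hence $\epsilon^2\ge1/d_0$. Thus $\ell_\epsilon\le2\ell$, and Theorem 1 shows that (6.4) is at most $C\epsilon^2$. □

**Proof of Theorem 3.** We use three standard results.

(F) Let $\mathcal V$ be a finite set of at least two parameters at mutual distance at least $\delta$. Suppose that their one-observation laws satisfy $n\,\mathrm{KL}(P_v\|P_*)\le\frac18\log|\mathcal V|$ for some law $P_*$. Then every estimator has maximal mean squared error at least $\delta^2/20$. This follows from Fano's inequality when $|\mathcal V|\ge3$, and from Pinsker's inequality when $|\mathcal V|=2$ (Tsybakov, 2009, Chapter 2).

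(G) For integers $b\ge2$ and $k\ge1$, there is a code in $\{1,\dots,b\}^k$ with at least $b^{k/8}$ words, any two of which differ in at least $k/4$ places. This is the Gilbert–Varshamov bound.

(S) If $k\ge d$, every $k\times d$ matrix $D$ with entries in $[-1,1]$ admits a sign vector $\sigma$ with $|D\sigma|_\infty\le C_0\sqrt{d\log(2k/d)}$, where $C_0$ is universal (Spencer, 1985).

Let $P_*$ be the law with hazard one under the same design. Then

$$\mathrm{KL}(P\|P_*)=E\int_0^1Y(\alpha\log\alpha-\alpha+1)dt\le E\int_0^1(\alpha-1)^2dt. \tag{6.6}$$

Under $Q^*$, suppose that $\mathcal V$ is a set of at least two $d_0$-sparse vectors with $|\beta'Z|\le1/2$, $|\beta|_2=\delta$ and mutual squared distances at least $\delta^2/2$. Take $\lambda_0=1$. The divergences in (6.6) are at most $\delta^2$. The $L_2(Q^*)$ distance between two survival probabilities is at least $e^{-3/2}$ times the distance between their coefficient vectors. Scaling $\mathcal V$ down if necessary and applying (F), we find that both risks are at least

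$$c\min\{\delta^2,\ n^{-1}\log|\mathcal V|\}. \tag{6.7}$$

We construct two such sets. Put $b_0=\lfloor p/(4d_0)\rfloor$, so that $b_0\ge\sqrt p$.

*First construction.* This extends the address function of Boolean analysis; see Sanyal (2019). Fix an integer $1\le q\le d_0$, and let $k$ be the largest power of two with $k^2q\le d_0$. Split the signs generating the factorial design into $(y,z)$, where $y$ takes $k$ values. There are at least $p/(2k)-1\ge kqb_0$ nonconstant monomials in $z$. Choose distinct monomials $\chi_{\omega,i,j}(z)$, indexed by the values $\omega$ of $y$, by $i\le q$ and by $j\le b_0$.

For each word $g$ of a code (G) with length $kq$ and alphabet size $b_0$, define $\beta_g$ by

$$\beta_g'Z=\frac1{2q}\sum_\omega1\{y=\omega\}\sum_{i=1}^q\chi_{\omega,i,g(\omega,i)}(z).$$

Each indicator is a linear combination of $k$ monomials in $y$, so $|\beta_g|_0\le k^2q\le d_0$. Clearly $|\beta_g'Z|\le1/2$. The functions $1\{y=\omega\}\chi_{\omega,i,j}$ are orthogonal with squared norm $1/k$. Hence $\delta^2=1/(4q)$, and the squared distances are at least $\delta^2/2$.

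Since $kq\ge\sqrt{d_0q}/2$, the bound (6.7) is at least $c\min\{1/q,\sqrt{d_0q}\log p/n\}$. Take $q$ to be the integer in $[1,d_0]$ nearest to $\{n/(\sqrt{d_0}\log p)\}^{2/3}$. This gives the lower bound

$$c\min\big\{1,\ d_0\log p/n,\ (\sqrt{d_0}\log p/n)^{2/3}\big\}. \tag{6.8}$$

*Second construction.* Fix an integer $2\le b\le b_0$, and let $r$ be the least integer with $2^r>bd_0$. Then $2^r\le2bd_0\le p/2$. Choose distinct nonconstant monomials $\chi_{i,j}$, $i\le d_0$, $j\le b$, in the first $r$ signs.

For each word $g$ of a code (G) with length $d_0$ and alphabet size $b$, apply (S) to the $2^r\times d_0$ table of values of the $\chi_{i,g(i)}$. This yields signs $\sigma_i(g)$ such that

$$\beta_g'Z=\frac{\sum_i\sigma_i(g)\chi_{i,g(i)}}{2C_0\sqrt{d_0\log(4b)}}$$

is bounded by $1/2$ in absolute value. Here $\delta^2=1/\{4C_0^2\log(4b)\}$, and the squared distances are again at least $\delta^2/2$.

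So (6.7) is at least $c\min\{1/\log b,\ d_0\log b/n\}$. Choose $\log b$ within a constant factor of the point of $[1,\log p]$ nearest to $\sqrt{n/d_0}$. This gives the lower bound

$$c\min\big\{1,\ d_0\log p/n,\ (d_0/n)^{1/2}\big\}. \tag{6.9}$$

The larger of (6.8) and (6.9) is at least a constant multiple of $\psi$. □

**Proof of Theorem 4.** Choose $d_0$ disjoint groups of $b_0$ coordinates. To each word of a code (G) with length $d_0$ and alphabet size $b_0$, assign the vector equal to $\delta/\sqrt{d_0}$ at the selected coordinate of each group and zero elsewhere. Take $\delta\le1/8$.

The resulting set $\mathcal V$ has norms $\delta$, squared distances at least $\delta^2/2$, and $\log|\mathcal V|\ge d_0\log p/16$. By (F), it suffices to attach to each $\beta\in\mathcal V$ an admissible model within divergence $7\delta^2$ of a fixed law, and then to take $\delta^2=c\min(1,d_0\log p/n)$. In both parts we set $T^c=1$.

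(i) Let $\varepsilon$ be uniform on $\{-1,1\}^p$, and let $\mathcal E=\{|\beta'\varepsilon|\le1/2\}$. Then $P(\mathcal E^c)\le4\delta^2\le1/16$. Let $Z$ be constant in time, with the law of $\varepsilon$ given $\mathcal E$, and take $\lambda_0=1$.

This law is symmetric, and $1/2\le\alpha\le3/2$. For a unit vector $v$, the bound $E(v'\varepsilon)^4\le3$ gives $E\{(v'\varepsilon)^21_{\mathcal E^c}\}\le\sqrt3/4$. So the eigenvalues of $\Sigma$ lie in $[1/2,16/15]$, and the model is admissible. By the chain rule and (6.6), its divergence from the model with uniform covariates and hazard one is at most $-\log(1-4\delta^2)+2\delta^2\le7\delta^2$.

(ii) Let $r(t)$ be the vector of the first $p$ Rademacher functions on $[0,1]$. Put $Z(t)=\varepsilon r(t)$, where $\varepsilon$ is a single uniform sign. This design belongs to $\mathcal Q$, and $\Sigma$ is the identity matrix. Take $\lambda_0(t)=1+|\beta'r(t)|$. Then $\alpha\ge1$ and $\int_0^1\alpha\,dt\le1+2\delta\le2$. By (6.6), the divergence from the model with hazard one is at most $2\delta^2$. □

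**Proof of Corollary 1.** The ratios of the two summands in $\psi$ to $d_0\log p/n$ are

$$\{n/(d_0^2\log p)\}^{1/3}\qquad\text{and}\qquad\{n/(d_0\log^2p)\}^{1/2}.$$

If $n\ge n^*$, one of them is at least one and $d_0\log p\le n$, so $\psi=d_0\log p/n$. Theorems 2 and 3 then match. If $n\ell^3=o(n^*)$, the corresponding ratios in (4.1) both tend to zero. This proves (i).

Sufficiency in (ii) follows from (4.1). Necessity follows from Theorem 3, since $\psi\to0$ forces both $\sqrt{d_0}\log p/n\to0$ and $d_0/n\to0$. □
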